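# Long Walks with Low Congestion in Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Directed orienteering has a constant-factor approximation if the walk may pass through a node any number of times. If the walk must be a simple path, it has no $n^{1-\epsilon}$ approximation unless P = NP. We study the range in between. The *congestion* of a walk is the largest number of visits it makes to one node. Let $G$ be a directed graph with $n$ nodes, let $c\ge1$ be an integer, and let $\beta=2^{O(\sqrt{\log\log n})}$. We prove the following.

- The natural LP bound for the longest cycle problem is accurate to within $O(n^{1/c})$ once congestion $O(c)$ is allowed. The least congestion of a closed walk through a prescribed set of nodes is within a constant factor of its LP bound. These results are existential: they give polynomial-time estimates, but not walks.
- Randomized polynomial-time algorithms find such walks, with congestion larger by a factor $\beta$. For point-to-point orienteering with a strict budget, measured against the best simple path, we obtain an $O(c\beta n^{1/c})$ approximation with congestion $O(c\beta)$. In particular, congestion $(\log n)^{o(1)}$ suffices for ratio $n^{o(1)}$.

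The proofs build on the recent resolution of the strong thin tree conjecture.

## 1 Introduction

In the orienteering problem we are given a graph $G=(V,E)$ with arc lengths, nodes $s,t$ and a budget $B$. We seek an $s$-$t$ walk of length at most $B$ that contains as many distinct nodes as possible. Chekuri, Korula and Pál [8] gave a poly-logarithmic approximation in directed graphs, as did Nagarajan and Ravi [17]. Zhao and Xiao [22] recently obtained a constant factor.

These algorithms rely on the freedom to revisit nodes. The algorithm of [8], for instance, glues cycles into Eulerian components, and does not limit how many of the cycles meet at a node. Some such freedom is necessary. If no node may be repeated, the problem contains the longest directed path problem, which has no $n^{1-\epsilon}$ approximation unless P = NP [5]. For that problem the best known ratio is $O(n\log\log n/\log^2n)$ [23].

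It is therefore natural to ask how much repetition is needed. Define the *congestion* of a walk to be the maximum number of visits to a node, where the two ends of a closed walk count as one visit. The graph $G$ is arbitrary, and walks may use only its arcs. We show that constant congestion already changes the picture. Throughout, $\beta=2^{C\sqrt{\log\log n}}=(\log n)^{o(1)}$ for a suitable absolute constant $C$. Our results are the following three theorems.

**Theorem 1.1** *Given a directed graph $G$ and a node $r$, one can compute in polynomial time a number $Z\ge1$ such that no simple cycle through $r$ has more than $Z$ nodes, and the following hold for every integer $c\ge1$.*

1. *Some closed walk through $r$ has congestion $O(c)$ and contains $\Omega(Z\,(Z/n)^{1/c})$ distinct nodes.*
2. *A randomized polynomial-time algorithm finds, with high probability, a closed walk through $r$ that has congestion $O(c\beta)$ and contains $\Omega(Z\,(Z/n)^{1/c})$ distinct nodes.*

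**Theorem 1.2** *Suppose that a directed graph has a simple $s$-$t$ path with $k$ nodes and length at most $B$. For every integer $c\ge1$, a randomized polynomial-time algorithm finds, with high probability, an $s$-$t$ walk of length at most $B$ and congestion $O(c\beta)$ that contains $\Omega\big(k\,(k/n)^{1/c}/(c\beta)\big)$ distinct nodes.*

**Theorem 1.3** *Given a strongly connected directed graph and a set $T$ of at least two nodes, the least congestion of a closed walk through all of $T$ can be estimated within a constant factor in polynomial time. A closed walk through $T$ whose congestion is within a factor $\beta$ of the least can be found in expected polynomial time.*

By Theorem 1.1, congestion $O(1/\epsilon)$ suffices for an estimate within $O(n^\epsilon)$. Taking $c=\lceil\beta\rceil$ in Theorem 1.2 gives ratio $n^{o(1)}$ with congestion $(\log n)^{o(1)}$ on all instances. If the longest cycle has $n/\mathrm{polylog}(n)$ nodes, then $c=\lceil\log\log n\rceil$ in Theorem 1.1 gives a constant ratio with congestion $(\log n)^{o(1)}$.

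We do not reach the ideal result, a constant ratio with constant congestion in polynomial time. Our constant-congestion bounds are not constructive, and the ratio in general is $n^{1/c}$.

**Overview of the Ideas:** Section 3 treats a prescribed set $T$. When $T=V$, a thin spanning tree of the LP solution extends to a closed walk of constant congestion, by the argument of [3]. When $T\ne V$, the edges of the tree become paths through other nodes, and thinness does not stop these paths from piling up.

We therefore round gradually. We keep a family of paths that contains $q$ disjoint spanning trees, and we reduce $q$ in steps. Whenever an outside node lies on $q$ of the paths, we add it to the set that must be spanned. This costs nothing, because the $q$ trees survive (Lemma 3.2). For a constant bound, each step must also restore the balance of in-degrees and out-degrees while losing only a factor $1+o(1)$ (Lemma 3.3).

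Section 4 chooses the nodes to visit. We group nodes by their LP values, as in [17], and work from the smallest values to the largest. At each level we add a new tour from Section 3. To keep congestion from accumulating, we first cut the old walk wherever it meets the new tour, and discard a $1/(2c)$ fraction of the pieces. Every remaining piece is attached to the new tour, so connectivity is not harmed.

**Related Work:** Thin trees were brought to the asymmetric traveling salesman problem by Asadpour *et al.* [3], and to its bottleneck version by An, Kleinberg and Shmoys [1]. Building on Anari and Oveis Gharan [2], two recent preprints of OpenAI prove the strong thin tree conjecture [18] and give an algorithm for it [19]. We use the algorithm as a black box, along with intermediate results of [18] that are stated in Section 2. Applying the theorem of Marcus, Spielman and Srivastava [16] to two stacked vector representations, as we do in Lemma 3.3, is an idea from [18].

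The constant-factor algorithms for asymmetric TSP [21] and directed orienteering [22] bound length rather than congestion. Closed walks of low congestion have been used for routing: Chekuri, Ene and Pilipczuk [7] construct Eulerian subgraphs of poly-logarithmic congestion that retain large treewidth. Theorem 1.3 should be compared with connecting prescribed *pairs* in a directed graph. There, congestion is hard to approximate within $\Omega(\log n/\log\log n)$, under a standard complexity assumption [9]. In undirected Hamiltonian graphs, a spanning closed walk of congestion 3 follows from Fürer and Raghavachari [12].

## 2 Preliminaries and Notation

The graph $G$ has $n\ge4$ nodes, no loops or parallel arcs, and rational lengths $\ell\ge0$. Logarithms are to base 2. All circulations are non-negative and rational. The *load* of a circulation $x$ at $v$ is $x(v)=x(\delta^+(v))$, and its length is $\ell(x)$. We say that $x$ *$k$-connects* $T$ if $x(\delta^+(S))\ge k$ for every set $S$ that contains some but not all nodes of $T$.

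We identify integer circulations with Eulerian multigraphs, which need not be connected. A connected one is traversed by a closed walk, whose congestion is the maximum load. For a set $F$ of arcs, $\delta_F(S)$ consists of those with exactly one end in $S$. Spanning trees ignore directions.

**The relaxation:** For a root $r$ and a budget $B$, consider

$$
\begin{aligned}
\max\ \textstyle\sum_v y_v\quad\text{s.t.}\quad & x\text{ is a circulation},\quad \ell(x)\le B,\quad x(v)\le1\ \ (v\in V),\\
& y_r=1,\quad y_v=x(v)\ \ (v\ne r),\\
& x(\delta^+(S))\ge y_v\quad (v\in S\subseteq V\setminus\{r\}).
\end{aligned}\tag{LP}
$$

Every simple cycle through $r$ of length at most $B$ is feasible. The LP can be solved in polynomial time, using minimum cuts for separation.

**Classical tools:** See [20] for the following two theorems. By Hoffman's theorem, a circulation with lower bounds $l$ and upper bounds $u\ge l$ exists if and only if $l(\delta^-(S))\le u(\delta^+(S))$ for all $S$. It can be taken integral if the bounds are integral. By the theorem of Nash-Williams and Tutte, a multigraph has $q$ disjoint spanning trees if and only if every partition into $p$ parts is crossed by at least $q(p-1)$ edges. In particular, an Eulerian multigraph that $q$-connects its node set has $q$ disjoint spanning trees.

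**Lemma 2.1** *Given a circulation $f$ in a directed multigraph (loops allowed), one can sample in polynomial time an integer circulation $z$ with $\mathbb E z=f$, with $\lfloor f_e\rfloor\le z_e\le\lceil f_e\rceil$ for all arcs $e$, and with $z(v)\le\lceil f(v)\rceil$ for all nodes $v$. One can instead require $\ell(z)\le\ell(f)$ in place of $\mathbb Ez=f$.*

**Proof:** Replace each node by an arc carrying its load. The circulations between the floor and the ceiling of $f$ form an integral polytope. Write $f$ as a convex combination of its vertices. □

**Lemma 2.2** *Let $K$ be Eulerian, and let $F\subseteq K$ satisfy $|\delta_F(S)|\le\alpha|\delta_K(S)|$ for all $S$. Then $K$ has a circulation $f$ with $\mathbf 1_F\le f\le\mathbf 1_F+2\alpha$.*

**Proof:** We have $|\delta^-_F(S)|\le\alpha|\delta_K(S)|=2\alpha|\delta_K^+(S)|$. Apply Hoffman's theorem. □

For a node set $U$, a *$U$-path* is a simple path with two distinct ends in $U$ and no inner node in $U$. We view a multiset of $U$-paths as a multigraph on $U$, with one arc per path.

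**Theorem 2.3 ([10, 14])** *If an Eulerian multigraph $k$-connects $T$, where $|T|\ge2$, then one can find in it, in polynomial time, arc-disjoint $T$-paths that form an Eulerian multigraph which $k$-connects $T$.*

This is the splitting-off theorem for Eulerian digraphs, applied to all nodes outside $T$. We then discard loops and shortcut each resulting trail to a simple path.

**Thin trees and spectral tools:** The graphs in the next three statements are loopless undirected multigraphs with at least two nodes. We write $a_e$ for the signed incidence vector of an edge $e$.

**Theorem 2.4 ([19])** *There are a constant $C_0\ge1$ and a polynomial-time algorithm that, given a $k$-edge-connected graph $H$, finds a spanning tree $F$ with $|\delta_F(S)|\le(C_0/k)|\delta_H(S)|$ for all $S$.*

**Theorem 2.5 ([18, Section 4])** *For all sufficiently large $q$, if $H$ has $q$ disjoint spanning trees, there is a positive definite matrix $X$ with the following properties. First, $\mathbf 1_S^{\mathsf T}X\mathbf 1_S\le3|\delta_H(S)|$ for every non-empty proper node set $S$. Second, the edges with $a_e^{\mathsf T}X^{-1}a_e\le4q^{-1/2}$ contain $\lfloor(1-q^{-1/16})q\rfloor$ disjoint spanning trees.*

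**Lemma 2.6 ([18, Section 5])** *Let $J$ be the union of $q$ disjoint spanning trees, and let $\rho>0$. There are vectors $z_e$, $e\in J$, with $\sum_{J}z_ez_e^{\mathsf T}=I$ and $\|z_e\|^2\le(1+\rho)/q$, such that every $A\subseteq J$ with $\sum_Az_ez_e^{\mathsf T}\succeq\kappa I$, where $\kappa>0$, contains $\lfloor\kappa q/(1+\rho)\rfloor$ disjoint spanning trees.*

**Theorem 2.7 ([16])** *If $\sum_iw_iw_i^{\mathsf T}=I$ and $\|w_i\|^2\le\delta$ for all $i$, then the indices can be split into two sets, over each of which $\sum w_iw_i^{\mathsf T}\preceq(1/\sqrt2+\sqrt\delta)^2I$.*

Theorem 2.7 also holds when $\sum_iw_iw_i^{\mathsf T}\preceq I$: add short vectors to complete the sum to $I$.

## 3 Closed Walks through Prescribed Nodes

In this section we prove the following theorem.

**Theorem 3.1** *Let $x$ be a circulation in $G$ that 1-connects $T$, and put $b(v)=\max\{1,x(v)\}$.*

1. *Some closed walk through $T$ has load $O(b(v))$ at every node $v$.*
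2. *If the loads of $x$ are polynomially bounded in $n$, one can find in expected polynomial time a closed walk through $T$ with load at most $\beta\,b(v)$ at every node $v$ and length at most $\beta\,\ell(x)$.*

We may assume that $|T|\ge2$.

### 3.1 Systems of Paths:

A *$q$-system* consists of a set $U\supseteq T$ and a multiset $K$ of $U$-paths of $G$ such that $K$, as a multigraph on $U$, is Eulerian and has $q$ disjoint spanning trees. The paths need not be arc-disjoint. The load $K(v)$ is the number of paths that start at $v$ or have $v$ as an inner node, and $\ell(K)$ is the total length of the paths. The system is *reduced* if $K(v)<q$ for all $v\notin U$.

For any $q\ge1$, an Euler tour of a $q$-system is a closed walk through $T$ with the same loads and length.

**Lemma 3.2** *Every $q$-system can be turned into a reduced $q$-system with the same loads and length.*

**Proof:** Let $U'$ consist of $U$ and all nodes of load at least $q$. Cut the paths at the nodes of $U'$. The pieces are $U'$-paths and form an Eulerian multigraph. It remains to find $q$ disjoint spanning trees.

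Consider a partition of $U'$ with $p$ parts that meet $U$ and $p'$ *new* parts that do not. Suppose an original path visits $j$ new parts. If $j\ge1$, then at least $j+1$ of its pieces cross the partition: one enters each of these parts, and one returns to a part that meets $U$. If $j=0$ and its ends are in different parts, then at least one piece crosses.

Each new part is visited by at least $q$ original paths. At least $q(p-1)$ original paths have their ends in different parts, since $K$ has $q$ disjoint spanning trees. Hence at least $qp'+q(p-1)$ pieces cross the partition, as required. □

### 3.2 Constant Congestion:

The next lemma halves the number of trees and the degrees at almost the same rate. It may use an arc twice. Lemma 3.2 will make that harmless.

**Lemma 3.3** *There is a constant $q_0$ such that the following holds for all $q\ge q_0$, with $\epsilon=q^{-1/16}$. Let $K$ be a loopless Eulerian multigraph on at least two nodes with $q$ disjoint spanning trees, and put $\Delta(v)=\max\{q,K(v)\}$. Then there is an Eulerian multigraph $K'$ that uses each arc of $K$ at most twice, has $q'=\lceil(\frac12-2\epsilon)q\rceil$ disjoint spanning trees, and satisfies $K'(v)\le(\frac12+\epsilon)\Delta(v)$ for all $v$.*

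**Proof:** We take $q_0$ large enough for the estimates below.

*Choosing the trees.* Form an undirected graph $H$ as follows. Each node $v$ becomes two nodes $v^-,v^+$, joined by $\Delta(v)$ parallel edges. Each arc $(u,v)$ becomes an edge $u^+v^-$. Since $\Delta(v)\ge q$, the graph $H$ has $q$ disjoint spanning trees.

Apply Theorem 2.5 to $H$, obtaining $X$ and $q_1=\lfloor(1-\epsilon)q\rfloor$ trees. Contract each pair $v^-,v^+$. Each tree becomes a connected spanning subgraph of $K$. We thus obtain a union $J$ of $q_1$ disjoint spanning trees of $K$ such that $a_e^{\mathsf T}X^{-1}a_e\le4q^{-1/2}$ for all $e\in J$. Here $a_e$ is the incidence vector in $H$.

Take vectors $z_e$ from Lemma 2.6, applied to $J$ with $\rho=\epsilon$. Stack the two representations to get $u_e=(X^{-1/2}a_e,\ z_e)$, so that $\|u_e\|^2\le5q^{-1/2}$. Put $\eta=q^{-1/4}=\epsilon^4$ and $M=\sum_Ju_eu_e^{\mathsf T}+\eta I$. The vectors $M^{-1/2}u_e$ have squared norm at most $5\epsilon^4$, and their outer products sum to at most $I$. By Theorem 2.7 there is a set $A\subseteq J$ with

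$$\sum_{A}u_eu_e^{\mathsf T}\preceq\theta M\quad\text{and}\quad\sum_{J\setminus A}u_eu_e^{\mathsf T}\preceq\theta M,\qquad\text{where }\theta=\tfrac12+4\epsilon^2.$$

The second diagonal block of the second inequality gives $\sum_Az_ez_e^{\mathsf T}\succeq(1-\theta(1+\eta))I\succeq(\frac12-5\epsilon^2)I$. So $A$ contains $\lfloor(\frac12-5\epsilon^2)q_1/(1+\epsilon)\rfloor\ge q'$ disjoint spanning trees.

The first diagonal block of the first inequality gives $\sum_Aa_ea_e^{\mathsf T}\preceq\theta(\sum_Ja_ea_e^{\mathsf T}+\eta X)$. Therefore every non-empty proper set $S$ of nodes of $H$ satisfies

$$|\delta_A(S)|\le\theta\,|\delta_J(S)|+3\eta\,|\delta_H(S)|.\tag{1}$$

*Restoring balance.* Consider the following network on the nodes of $H$. Each arc $(u,v)$ of $K$ gives an arc $(u^+,v^-)$ with upper bound 2. Its lower bound is 1 if it belongs to $A$, and 0 otherwise. Each node $v$ gives an arc $(v^-,v^+)$ with lower bound 0 and upper bound $\lceil(\theta+6\eta)\Delta(v)\rceil\le(\frac12+\epsilon)\Delta(v)$. An integer circulation in this network is the required $K'$.

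We check Hoffman's condition for a set $S$. If $v^+\in S$ and $v^-\notin S$, then adding $v^-$ to $S$ does not decrease the entering lower bounds, and does not increase the leaving upper bounds. So we may assume that there is no such $v$, and that $S$ is non-empty and proper.

Let $i$ and $o$ be the numbers of arcs of $K$ that enter and leave $S$. Let $D$ be the sum of $\Delta(v)$ over all $v$ with $v^-\in S$ and $v^+\notin S$. Since $K$ is Eulerian, $i$ equals $o$ plus the sum of $K(v)$ over these $v$. Hence $i\le o+D$, which gives

$$|\delta_J(S)|\le i+o\le2o+D,\qquad|\delta_H(S)|=i+o+D\le2o+2D.$$

By (1), the number of arcs of $A$ entering $S$ is at most

$$\theta(2o+D)+6\eta(o+D)\le2o+(\theta+6\eta)D.$$

The right side is at most the sum of the upper bounds on the arcs leaving $S$. □

**Proof of Theorem 3.1, part 1.** Let $N$ be a common denominator of $x$. The Eulerian multigraph $Nx$ $N$-connects $T$. Theorem 2.3 and Lemma 3.2 give a reduced $N$-system with loads at most $Nb(v)$.

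Suppose we have a reduced $q$-system with $q\ge q_0$ and loads at most $\Lambda qb(v)$, where $\Lambda\ge5$. Apply Lemma 3.3. We may assume that $\epsilon\le1/28$ and $q'\le q/2$. The new load of a node $v\in U$ is at most

$$(\tfrac12+\epsilon)\Lambda qb(v)\le(1+7\epsilon)\Lambda q'b(v).$$

The new load of a node outside $U$ is less than $2q\le5q'$. After applying Lemma 3.2, we have a reduced $q'$-system in which $\Lambda$ is replaced by $(1+7q^{-1/16})\Lambda$.

Start with $\Lambda=5$ and repeat until $q<q_0$. As $q$ at least halves in each step, the product of the factors $1+7q^{-1/16}$ is bounded by an absolute constant. The final system has $1\le q<q_0$, so its loads are $O(b(v))$. □

### 3.3 A Polynomial-Time Algorithm:

Theorems 2.5 and 2.7 are existence statements, so the algorithm uses Theorem 2.4 instead. Each step now loses a constant factor. To keep the number of steps small, we first reach $q=\mathrm{polylog}(n)$ by random sampling, in the manner of [13]. We then reduce $q$ by a large factor in each step.

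**Lemma 3.4** *There is a constant $C_1$ such that, if $q\ge C_1\log n$, and $q$ and the loads of $x$ are polynomially bounded, one can find in expected polynomial time a reduced $q$-system with loads $O(qb(v))$ and length $O(q\ell(x))$.*

**Proof:** Let $N=qn^2$. Round $2Nx$ by Lemma 2.1 without increasing its length. Each arc loses less than 1, so the result $N$-connects $T$. Theorem 2.3 then gives an Eulerian multigraph $K$ of $T$-paths that $N$-connects $T$, with loads at most $3Nb(v)$ and length at most $2N\ell(x)$.

Form $F$ by keeping each path independently with probability $p=2q/N$. Every cut of $K$ has at least $2N$ arcs, and so keeps at least $4q$ arcs in expectation. With probability at least $1/2$, all of the following hold.

- Every cut keeps between a $p/2$ and a $3p/2$ fraction of its arcs. This is Karger's sampling theorem [15].
- Every node has load at most $12qb(v)$ in $F$, by a Chernoff bound.
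- $\ell(F)\le16q\ell(x)$, by Markov's inequality.

Lemma 2.2 then gives a circulation $f$ on $K$ with $\mathbf 1_F\le f\le\mathbf 1_F+3p$. Regard $f$ as a circulation in $G$. It has loads at most $30qb(v)$ and length at most $28q\ell(x)$.

Round $f$ *in $G$* by Lemma 2.1, without increasing its length. The result $Y$ contains all paths of $F$, with multiplicity. So every cut that separates $T$ is crossed by at least $2q$ arcs of $Y$, and $Y$ $q$-connects $T$. The loads, length and connectivity of $Y$ can be tested, and we repeat the sampling until they are as claimed. Finally, apply Theorem 2.3 to $Y$, and then Lemma 3.2. □

**Lemma 3.5** *Let $Q\ge8C_0$ be an even integer that divides $q$. Given a $q$-system $K$, one can find in polynomial time a $(q/Q)$-system $K'$ on the same set $U$ that uses each path at most twice, has $\ell(K')\le8C_0\ell(K)/Q$, and has $K'(v)\le8C_0K(v)/Q+1$ for all $v\in U$.*

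**Proof:** The multigraph $K$ is $q$-edge-connected. We remove from it, one at a time, $\lceil q/(4C_0)\rceil$ spanning trees, each containing at most a $2C_0/q$ fraction of every cut of $K$. This is possible because, before each removal, every cut still has at least half of its arcs. So Theorem 2.4 applies with $k=q/2$.

Let $F$ be the union of the $q/Q$ shortest of these trees. Then $\ell(F)\le4C_0\ell(K)/Q$, and $F$ contains at most a $2C_0/Q$ fraction of every cut. Lemma 2.2 gives a circulation $f$ with $\mathbf 1_F\le f\le\mathbf 1_F+4C_0/Q\le2$. Its length is at most $8C_0\ell(K)/Q$. Its load at $v\in U$ is at most $|\delta_F(v)|+4C_0K(v)/Q\le8C_0K(v)/Q$. Round $f$ on the multigraph $K$ by Lemma 2.1, without increasing its length. □

**Proof of Theorem 3.1, part 2.** Let $Q$ be the least power of 2 that is at least $\max\{8C_0,2^{\sqrt{\log\log n}}\}$. Let $m$ be least such that $Q^m\ge C_1\log n$; then $m=O(\sqrt{\log\log n})$. Start with the system of Lemma 3.4 for $q=Q^m$. Apply Lemma 3.5 followed by Lemma 3.2, $m$ times.

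Suppose the loads before a step are at most $\Lambda qb(v)$, with $\Lambda\ge1$, and put $q'=q/Q$. After the step, a node of $U$ has load at most $(8C_0+1)\Lambda q'b(v)$. A node outside $U$ has load less than $2q=2Qq'$. So $\Lambda$ is replaced by $\max\{(8C_0+1)\Lambda,\,2Q\}$.

We end with a 1-system that has loads $O(Q(8C_0+1)^m)\,b(v)$ and length $O((8C_0)^m)\,\ell(x)$. Both factors are $2^{O(\sqrt{\log\log n})}$. □

**Proof of Theorem 1.3.** Let $\rho$ be the minimum, over circulations that 1-connect $T$, of the maximum load. This is a linear program that can be solved in polynomial time. Every closed walk through $T$ is feasible for it, so $\rho$ is a lower bound on the least congestion. Also $1\le\rho\le n$, since $|T|$ simple paths suffice to link $T$ in a cycle. Apply Theorem 3.1 to an optimal solution. □

## 4 Orienteering with Low Congestion

We now round a solution of (LP). The main step is the following theorem.

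**Theorem 4.1** *Let $(x,y)$ be feasible for (LP), and let $c\ge1$ be an integer. There is a random closed walk through $r$, always of congestion $O(c)$, that contains each node $v$ with $y_v\ge1/n^2$ with probability at least $y_v^{1+1/c}/4$. In expected polynomial time, one can sample a closed walk through $r$ that has the same guarantee on probabilities, congestion $O(c\beta)$, and expected length $O(c\beta)\,\ell(x)$.*

We use one basic operation. Let $D$ be an Eulerian multigraph, and let $S$ be a node set that meets every component of $D$ containing an arc. Take an Euler tour of each such component and cut it at every visit to $S$. The pieces form an Eulerian multigraph on $S$, possibly with loops. Apply Lemma 2.1 to the circulation that has value $p$ on every piece, and let $\mathrm{Sample}(D,S,p)$ be the union of the chosen pieces. This is an Eulerian sub-multigraph of $D$ with three properties:

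- Each arc of $D$ is kept with probability $p$.
- Every component containing an arc meets $S$.
- The load at each $v\in S$ is at most $pD(v)+1$.

Let $h=\lceil2\log n\rceil$ and $\epsilon=1/(2c)$. For $0\le i\le h$, define

$$T_i=\{v:y_v\ge2^{-i}\},\qquad b_i(v)=\max\{2,\,2^iy_v\}.$$

Each $T_i$ contains $r$. A cut that separates $T_i$ separates one of its nodes from $r$, so $2^ix$ 1-connects $T_i$. Theorem 3.1 therefore gives a closed walk $W_i$ through $T_i$ with loads at most $\Gamma b_i(v)$. Here $\Gamma=O(1)$ if we use part 1. If we use part 2, then $\Gamma=\beta$ and $\ell(W_i)\le\beta2^i\ell(x)$. We fix these walks and combine them as follows.

> **CombineTours:**
>
> $R_h\leftarrow W_h$
>
> for $i=h-1,\dots,0$ do:
>
> &emsp; $D\leftarrow\mathrm{Sample}(R_{i+1},\,T_i,\,1/2)$
>
> &emsp; $D'\leftarrow\mathrm{Sample}(D,\,V(W_i),\,1-\epsilon)$
>
> &emsp; $R_i\leftarrow W_i+D'$
>
> return $R_0$

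**Lemma 4.2** *Let $\Lambda=(\Gamma+1)/\epsilon$. For every $i$, the multigraph $R_i$ is a closed walk through $r$, and $R_i(v)\le\Lambda b_i(v)$ for all $v$.*

**Proof:** The claim holds for $i=h$. Suppose it holds for $i+1$. The first call to Sample is valid because $R_{i+1}$ is connected and contains $r\in T_i$. The second is valid because $T_i\subseteq V(W_i)$. Every component of $D'$ with an arc meets $W_i$, so $R_i$ is a closed walk through $r$.

If $v\in T_i$, then $b_{i+1}(v)=2^{i+1}y_v\le2b_i(v)$, and so $D(v)\le\Lambda b_i(v)+1$. If $v\notin T_i$, then $b_{i+1}(v)=b_i(v)=2$, and so $D(v)\le\Lambda b_i(v)$.

A node not on $W_i$ is not in $T_i$. It therefore has $R_i(v)\le D(v)\le\Lambda b_i(v)$. For a node on $W_i$, we use $b_i(v)\ge2$ to obtain

$$R_i(v)\le(1-\epsilon)(\Lambda b_i(v)+1)+1+\Gamma b_i(v)\le\big((1-\epsilon)\Lambda+\Gamma+1\big)b_i(v)=\Lambda b_i(v).\qquad□$$

**Proof of Theorem 4.1.** Since $b_0(v)=2$, the congestion of $R_0$ is at most $2\Lambda=4c(\Gamma+1)$.

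An arc of $W_j$ passes through $j$ further iterations. It therefore belongs to $R_0$ with probability $((1-\epsilon)/2)^j$, which is at least $2^{-j(1+1/c)}$.

Let $v\ne r$ have $y_v\ge1/n^2$, and let $j$ be least with $v\in T_j$. Then $2^{-j}\ge y_v/2$, and $W_j$ has an arc leaving $v$. Hence $v$ lies on $R_0$ with probability at least $(y_v/2)^{1+1/c}\ge y_v^{1+1/c}/4$.

Finally, when the walks $W_j$ come from part 2 of Theorem 3.1,

$$\mathbb E\,\ell(R_0)=\sum_j\Big(\frac{1-\epsilon}2\Big)^j\ell(W_j)\le\beta\,\ell(x)\sum_j(1-\epsilon)^j\le2c\beta\,\ell(x).\qquad□$$

**Corollary 4.3** *Let $Z=\sum_vy_v$. The expected number of distinct nodes on either walk of Theorem 4.1 is at least $\frac Z{16}(Z/n)^{1/c}$.*

**Proof:** The nodes with $y_v<Z/(2n)$ contribute at most $Z/2$ to $Z$. Every other node has $y_v\ge1/n^2$, since $Z\ge1$. It is visited with probability at least $y_v(Z/n)^{1/c}/8$. □

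**Proof of Theorem 1.1.** Let $Z$ be the optimum of (LP) without the budget constraint. Part 1 follows from Corollary 4.3. For part 2, the number of distinct nodes is between 1 and $n$. It is thus at least half its expectation with probability at least $1/(2n)$. Repeat polynomially many times and keep the best walk. □

It remains to meet a strict budget. We use the notion of excess from [6, 4], in the form of reduced lengths [11]. Let $d$ denote shortest-path distance in the input graph. The *excess* of a $u$-$w$ path is its length minus $d(u,w)$.

**Proof of Theorem 1.2.** Split the given path at a middle node into two subpaths, each with at least $k/2$ nodes. Let $P$ be the one of smaller excess, say from $u$ to $w$. The algorithm tries all pairs $u,w$. Put

$$\xi=\tfrac12\big(B-d(s,u)-d(u,w)-d(w,t)\big).$$

The two excesses sum to at most $2\xi$, so $P$ has excess at most $\xi$.

Delete all arcs at nodes $v$ that violate $d(u,v)+d(v,w)\le d(u,w)+\xi$. This leaves $P$ intact. Give each remaining arc $(a,b)$ the length

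$$\ell'(a,b)=\ell(a,b)+d(u,a)-d(u,b)\ge0.$$

Then $\ell'(P)\le\xi$. Add a new root $r$, with arcs $(w,r)$ and $(r,u)$ of length zero. With lengths $\ell'$ and budget $\xi$, the optimum of (LP) is at least $k/2$.

Sample a closed walk $W$ by Theorem 4.1. For some $g=O(c\beta)$, it has congestion at most $g$ and $\mathbb E\,\ell'(W)\le g\xi$. By Corollary 4.3, its expected number of distinct nodes is some $\mu=\Omega(k(k/n)^{1/c})$. If $\mu\le8$, a shortest $s$-$t$ path proves the theorem. So assume that $\mu>8$.

Deleting $r$ splits $W$ into at most $g$ walks. Scan each of them, and remove an arc whenever it would take the $\ell'$-length of the current segment above $\xi$. This leaves $\sigma\le g+\ell'(W)/\xi$ segments, each of $\ell'$-length at most $\xi$. (If $\xi=0$, then $\ell'(W)=0$ and $\sigma\le g$.) Thus $\mathbb E\sigma\le2g$.

Let $\nu\le n$ be the number of distinct nodes of $W$ other than $r$. Then

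$$\mathbb E\big[\nu-\sigma\mu/(8g)\big]\ge\mu-1-\mu/4\ge1.$$

So with probability at least $1/n$ we have $\nu>\sigma\mu/(8g)$. In that case some segment $R$ has more than $\mu/(8g)$ distinct nodes. Polynomially many repetitions find such a segment with high probability.

Suppose that $R$ runs from $a$ to $b$. Go from $s$ to $u$ to $a$ along shortest paths, follow $R$, and go from $b$ to $w$ to $t$ along shortest paths. This walk has congestion at most $g+4$. Since $d(u,a)+\ell(R)=\ell'(R)+d(u,b)$, its length is

$$d(s,u)+\ell'(R)+d(u,b)+d(b,w)+d(w,t)\le d(s,u)+\xi+d(u,w)+\xi+d(w,t)=B.\qquad□$$

## 5 Open Problems

- Can part 1 of Theorem 3.1 be made algorithmic? A polynomial-time version of Lemma 3.3 would suffice, and would remove $\beta$ from Theorems 1.1 and 1.3.
- Does constant congestion allow a constant ratio? Our loss of $n^{1/c}$ comes only from the second call to Sample, which is made at each of $O(\log n)$ levels.
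- Can $n^{1/c}$ be replaced by $k^{1/c}$, where $k$ is the number of nodes on the optimal path? The ratios in [8] depend only on the optimum, whereas ours say little when $k=n^{o(1)}$ and $c$ is fixed.
- In the setting of Theorem 3.1, is there a closed walk that has loads $O(b(v))$ and length $O(\ell(x))$ at the same time? Lemma 3.3 does not control length.
- Does congestion 2 already allow a ratio of $n^{1-\epsilon}$ for some $\epsilon>0$?

## References

[1] H.-C. An, R. Kleinberg and D. Shmoys. Approximation algorithms for the bottleneck asymmetric traveling salesman problem. *Proc. of APPROX*, 2010.

[2] N. Anari and S. Oveis Gharan. Effective-resistance-reducing flows, spectrally thin trees, and asymmetric TSP. *Proc. of IEEE FOCS*, 2015.

[3] A. Asadpour, M. Goemans, A. Mądry, S. Oveis Gharan and A. Saberi. An $O(\log n/\log\log n)$-approximation algorithm for the asymmetric traveling salesman problem. *Operations Research*, 65(4), 2017.

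[4] N. Bansal, A. Blum, S. Chawla and A. Meyerson. Approximation algorithms for deadline-TSP and vehicle routing with time-windows. *Proc. of ACM STOC*, 2004.

[5] A. Björklund, T. Husfeldt and S. Khanna. Approximating longest directed paths and cycles. *Proc. of ICALP*, 2004.

[6] A. Blum, S. Chawla, D. Karger, T. Lane, A. Meyerson and M. Minkoff. Approximation algorithms for orienteering and discounted-reward TSP. *SIAM J. on Computing*, 37(2), 2007.

[7] C. Chekuri, A. Ene and M. Pilipczuk. Constant congestion routing of symmetric demands in planar directed graphs. *Proc. of ICALP*, 2016.

[8] C. Chekuri, N. Korula and M. Pál. Improved algorithms for orienteering and related problems. *Proc. of ACM-SIAM SODA*, 2008.

[9] J. Chuzhoy, V. Guruswami, S. Khanna and K. Talwar. Hardness of routing with congestion in directed graphs. *Proc. of ACM STOC*, 2007.

[10] A. Frank. On connectivity properties of Eulerian digraphs. *Annals of Discrete Mathematics*, 41, 1989.

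[11] Z. Friggstad and C. Swamy. Approximation algorithms for regret-bounded vehicle routing and applications to distance-constrained vehicle routing. *Proc. of ACM STOC*, 2014.

[12] M. Fürer and B. Raghavachari. Approximating the minimum-degree Steiner tree to within one of optimal. *J. of Algorithms*, 17(3), 1994.

[13] M. Goemans, N. Harvey, K. Jain and M. Singh. A randomized rounding algorithm for the asymmetric traveling salesman problem. *Manuscript*, 2009.

[14] B. Jackson. Some remarks on arc-connectivity, vertex splitting, and orientation in graphs and digraphs. *J. of Graph Theory*, 12(3), 1988.

[15] D. Karger. Random sampling in cut, flow, and network design problems. *Mathematics of Operations Research*, 24(2), 1999.

[16] A. Marcus, D. Spielman and N. Srivastava. Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem. *Annals of Mathematics*, 182(1), 2015.

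[17] V. Nagarajan and R. Ravi. The directed orienteering problem. *Algorithmica*, 60(4), 2011.

[18] OpenAI. The strong thin tree conjecture. Preprint, github.com/openai/math, September 2026.

[19] OpenAI. A polynomial-time construction of strong thin trees. Preprint, github.com/openai/math, September 2026.

[20] A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.

[21] O. Svensson, J. Tarnawski and L. Végh. A constant-factor approximation algorithm for the asymmetric traveling salesman problem. *J. of the ACM*, 67(6), 2020.

[22] J. Zhao and M. Xiao. Directed $k$-tour, $k$-stroll, and orienteering: Constant-factor approximations and the effect of time windows. arXiv:2612.20885, 2026.

[23] Breaking the logarithmic barrier for longest directed path. arXiv:2612.39373, 2026.
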